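\documentclass{article}
\usepackage{amssymb,amsfonts,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\lav}{\lambda_{\mathrm{av}}}
\newcommand{\ul}{\underline{\lambda}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bz}{\bar{\zeta}}
\newcommand{\hz}{\hat{\zeta}}
\newcommand{\pf}[1]{\medskip\noindent\textit{Proof of #1.}}
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{When does catastrophe risk benefit shareholders?\\
The critical safety loading for small discount rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We consider an insurer that maximizes expected discounted dividends until ruin and whose claims arrive with an observable shot-noise intensity. Numerical results of Albrecher, Azcue and Muler suggest that it is worth more than a Cram\'er--Lundberg insurer with the same premium, claim sizes and mean intensity. We determine when this is true for a small discount rate $q$. The claim sizes are assumed to have bounded mean excess, and the safety loading stays below a fixed level at which the classical adjustment coefficient exists. If the intensity jumps have finite variance and the initial surplus is at least of order $q^{-1/2}$, there is an asymptotically sharp critical loading: catastrophes raise the value below it and lower the value above it. For exponential jumps it is asymptotic to an explicit multiple of $(q^{2}\log(1/q))^{1/3}$, and for Pareto jumps of index $\alpha>2$ it has order $q^{(2\alpha-2)/(3\alpha-2)}$. The transition takes place at loadings $o(\sqrt q)$, where the diffusion approximation cannot detect it. In this regime, and away from zero surplus, we reduce the two-dimensional control problem asymptotically to one nonlinear ordinary differential equation. For $1<\alpha<2$ and surplus at least $q^{-1/\alpha}$, we locate the transition at $q^{1-1/\alpha}$ up to constant factors.
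\end{abstract}

\section{Introduction}

Since de Finetti \cite{deF} and Gerber \cite{Ger}, the maximal expected discounted dividends until ruin have served in risk theory as the value of an insurance portfolio; see \cite{AT,Ava} for surveys. The classical model has a constant claim intensity. For natural catastrophes a shot-noise intensity is more suitable: each event lifts the intensity, which then decays while the claims are reported, see Dassios \& Jang \cite{DJ} and Albrecher \& Asmussen \cite{AA}. Albrecher, Azcue \& Muler \cite{AAM} characterized the value $V(x,\lambda)$ of such an insurer, as a function of surplus and intensity, through a Hamilton--Jacobi--Bellman equation, and gave a convergent numerical scheme. In each of their examples $V(x,\lav)$ exceeded the value $v(x)$ of a classical insurer with the same premium and with the long-run mean $\lav$ as its constant intensity. They report a similar advantage for a climate tipping point in \cite{AAM2}. Other recent work on dividends with non-Poisson arrivals concerns the viscosity characterization for Hawkes claims \cite{ACL} and barrier optimality in renewal models \cite{Miao}. We know of no theorem that says when the advantage found in \cite{AAM} is present.

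There are reasons to expect either sign. A fluctuating intensity tends to make ruin more likely, a theme that goes back to Ross \cite{Ross}; see Rolski \cite{Rol} and Asmussen et al.\ \cite{AFRS}. On the other hand, shareholders have limited liability and so hold a default option, which gains from risk. The tension between this option and the value of future business is familiar in insurance economics \cite{BM}. Voluntary liquidation in bad states also appears in the diffusion model of Reppen, Rochet \& Soner \cite{RRS}.

In this paper we decide which effect prevails when the discount rate $q$ is small. We assume that the claim sizes have bounded mean excess, and that the safety loading $\eta$ stays below a fixed level at which the classical adjustment coefficient exists. For every distribution of the intensity jumps with finite variance, we construct a critical loading $\eta_c(q)$ with the following property (Theorem \ref{main}). For each $\eps>0$, all small $q$ and all $x\ge\eps/\sqrt q$,
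\[
V(x,\lav)>v(x)\ \text{ if }\eta\le(1-\eps)\eta_c(q),\qquad
V(x,\lav)<v(x)\ \text{ if }\eta\ge(1+\eps)\eta_c(q).
\]
One always has $q^{2/3}\ll\eta_c(q)\ll q^{1/2}$. So at a fixed loading, catastrophes harm the shareholders of a well-capitalized company once they are patient enough. The order of the transition depends on the tail of the jumps:
\begin{center}
\begin{tabular}{ll}
intensity jumps & order of the transition\\ \hline
deterministic & $(q^2\log(1/q)/\log\log(1/q))^{1/3}$\\
exponential & $(q^2\log(1/q))^{1/3}$\\
Pareto tail, index $\alpha>2$ & $q^{(2\alpha-2)/(3\alpha-2)}$\\
Pareto tail, index $1<\alpha<2$ & $q^{1-1/\alpha}$
\end{tabular}
\end{center}
In the first two rows we find the constant in closed form. The last row has infinite variance. There we need $x\ge q^{-1/\alpha}$, and we locate the transition only up to constant factors.

The diffusion approximation of the dividend problem, justified for the classical model by B\"auerle \cite{Bau} and Cohen \& Young \cite{CY}, corresponds to keeping $\eta^2/q$ fixed. It sees catastrophes only through their variance and always predicts a loss. The transition takes place where $\eta^2/q\to0$. There we solve the two-dimensional problem asymptotically, away from zero surplus (Theorem \ref{approx}), in terms of the equation
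\[
-\tfrac12\sigma^2F''(x)=\big(m-qx+H(F(x))\big)^+ .
\]
Here $m$ is the expected profit rate, $\sigma^2$ is the long-run variance rate of the claims, and $H$ is a tail expectation under the stationary law of the intensity. The term $H(F)$ is the income from the option to wait for an extreme catastrophe and to pay out the whole surplus before its claims arrive. As in \cite{CY}, the proofs use sub- and supersolutions. We apply them over regeneration cycles of the intensity, a standard device in extreme value theory \cite{Roo}.

Section \ref{s2} sets up the model. Section \ref{s3} decomposes the value and estimates the option over one cycle. Section \ref{s4} studies the equation above and defines $\eta_c$. Section \ref{s5} states the asymptotic solution and Section \ref{s6} the comparison with the classical model. Section \ref{s7} gives examples and Section \ref{s8} concludes. The proofs are in the appendix.

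\section{The model}\label{s2}

We use the model of \cite{AAM}. The free surplus and the claim intensity are
\[
X_t=x+pt-\sum_{j=1}^{N_t}U_j,\qquad
\lambda_t=\ul+e^{-\kappa t}(\lambda-\ul)+\sum_{T_k\le t}Y_ke^{-\kappa(t-T_k)},
\]
with $x\ge0$, $\lambda\ge\ul\ge0$ and $\kappa>0$ (called $d$ in \cite{AAM}). The catastrophe times $T_k$ form a Poisson process of rate $\beta>0$, and $N$ is a Cox process with cumulative intensity $\Lambda_t=\int_0^t\lambda_s\,ds$. The claims $U_j$ and the jumps $Y_k$ are independent copies of positive random variables $U$ and $Y$ with finite means. The jumps are independent of the $T_k$, and the claims are independent of everything else. The filtration $(\mathcal F_t)$ records both claims and catastrophes. With $\mu=\E U$ and a safety loading $\eta>0$, put
\[
\lav=\ul+\beta\,\E Y/\kappa,\qquad p=(1+\eta)\mu\lav,\qquad m=\eta\mu\lav .
\]

A dividend strategy $L$ is adapted, c\`adl\`ag and non-decreasing with $L_{0-}=0$. Its ruin time is $\tau=\inf\{t:X_t-L_{t-}<0\}$. It is admissible if $X^L_t=X_t-L_t\ge0$ for $t<\tau$ and nothing is paid at or after $\tau$. For $q>0$ the optimal value function is
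\[
V(x,\lambda)=\sup_L\E\int_{[0,\tau]}e^{-qt}\,dL_t .
\]
Since lump sums are allowed, $V(x,\lambda)-x$ is non-negative and non-decreasing in $x$. It is non-increasing in $\lambda$ by \cite[Prop.~3.1]{AAM}. We write $v(x)$ for the value in the \emph{classical model}, which has the same $p$, $q$ and $U$ and the constant intensity $\lav$.

Throughout the paper we assume that the claims have bounded mean excess:
\begin{equation}\label{A}
D:=\sup\{\E(U-u\mid U>u):\ u\ge0,\ \Pp(U>u)>0\}<\infty .
\end{equation}
This covers bounded and phase-type claims, and hence all examples of \cite{AAM}. It implies $\E(U-u)^+\le\mu e^{-u/D}$. Therefore the Lundberg equation
\begin{equation}\label{lund}
\lav(\E e^{\gamma U}-1)=p\gamma
\end{equation}
has a root $\gamma=\gamma(m)>0$ for all small $\eta$. We fix any $\bar\eta$ at which this root exists and consider $0<\eta\le\bar\eta$. For bounded or phase-type claims, $\bar\eta$ is arbitrary.

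Only $q$ and $\eta$ vary in asymptotic statements. The letters $c$ and $C$ denote positive constants that do not depend on them and may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$.

\section{Basic results}\label{s3}

The proofs for this section are in Appendix \ref{a3}. Define the \emph{reserve}
\[
R_t=\mu(\lambda_t-\lav)/\kappa .
\]
It is the expected amount by which future claims will exceed their long-run average. Charging the claims of a catastrophe to its time of occurrence is also the idea behind the ruin estimates in \cite{AA}. Put $\xi_k=\mu Y_k/\kappa$, $\xi=\mu Y/\kappa$ and $r_0=\beta\,\E\xi/\kappa$. Then $R_t\ge-r_0$. The reserve jumps by $\xi_k$ at $T_k$ and otherwise decreases at speed $\kappa(R_t+r_0)$. With the martingales $M^U_t=\sum_{j\le N_t}U_j-\mu\Lambda_t$ and $M^Y_t=\sum_{T_k\le t}\xi_k-\beta t\,\E\xi$, we have
\begin{equation}\label{dyn}
X_t=x+\int_0^t(m-\kappa R_s)\,ds-M^U_t,\qquad R_t=R_0-\kappa\int_0^tR_s\,ds+M^Y_t .
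\end{equation}
So $X_t-R_t=x-R_0+mt+M_t$, where $M=-M^U-M^Y$. The variance rates of the classical and the shot-noise model are
\[
\sigma_0^2=\lav\E U^2,\qquad \sigma^2=\sigma_0^2+\beta\,\E\xi^2 .
\]

Let $\omega=\kappa/(\kappa+q)$. For an admissible $L$ and a stopping time $\rho\le\tau$, set
\[
I(L,\rho)=\E\Big[\int_0^\rho e^{-qt}(m-qX^L_t)\,dt+\omega e^{-q\rho}R_\rho\Big],
\]
where terms with the factor $e^{-q\rho}$ vanish if $\rho=\infty$. Let $I^*(x,\lambda)$ be the supremum over $L$ and $\rho$.

\begin{proposition}\label{decomp}
We have $0\le V(x,\lambda)-x-\big(I^*(x,\lambda)-\omega R_0\big)\le D$. The same holds in the classical model with $R\equiv0$. In particular $v(x)\le x+m/q+D$.
\end{proposition}

Thus the shareholders earn the profit $m$, bear the cost $qX^L_t$ of holding capital, and are relieved of the reserve when the company closes. For impatient shareholders the comparison is elementary.

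\begin{proposition}\label{impatient}
Suppose that in the classical model it is optimal to pay out the surplus and all premiums at once, that is, $v(x)=x+p/(q+\lav)$. Then $V(x,\lav)>v(x)$. For exponential claims this applies to every $x\ge0$ when $1+\eta\le(1+q/\lav)^2$.
\end{proposition}

For small $q$ we work with cycles of the reserve. Let
\[
\theta_y=\inf\{t\ge0:R_t>y\},\qquad \zeta=\inf\{t>\theta_0:R_t=0\},\qquad \hz=\int_0^\zeta e^{-qt}dt .
\]
Let $Z$ be the total claim amount in $[0,\zeta]$, and put $S=p\zeta-Z$ and $R^*=\sup_{t\le\zeta}R_t$. If $R_0=0$, repeating this construction splits the process into i.i.d.\ cycles, and we write $\bz=\E\zeta$. The limit law of $R_t$ is that of $R_\infty=\sum_k\xi_ke^{-\kappa T_k}-r_0$, which has mean zero. Define
\begin{equation}\label{H}
H(y)=\kappa\,\E[R_\infty;\,R_\infty>y],\qquad y\ge0 .
\end{equation}

\begin{lemma}\label{cycle}
(1) We have $\E e^{c\zeta}\le C(1+R_0^+)$ for some $c,C>0$.

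(2) If $R_0=0$, then $\E\int_0^\zeta f(R_t)\,dt=\bz\,\E f(R_\infty)$ for measurable $f\ge0$, and $S=m\zeta+M_\zeta$ with $\E M_\zeta=0$. If also $\E Y^2<\infty$, then $\E M_\zeta^2=\sigma^2\bz$, and $Z$ and $R^*$ are square integrable.

(3) $H$ is positive, continuous and non-increasing. If $\E Y^2<\infty$, then $yH(y)\to0$ as $y\to\infty$.
\end{lemma}

The next lemma explains the role of $H$. For large $y$, the right to exchange an amount close to $y$ for the reserve is worth about $H(y)$ per unit of time. Knowing the whole cycle in advance would hardly improve on stopping at the first passage above $y$.

\begin{lemma}\label{option}
Let $R_0=0$, $y>0$ and $k(y)=y-r_0\log(1+y/r_0)$. Then
\begin{align}
\E(R^*-y)^+&\le(1+r_0/y)\,\bz H(y),\label{opt1}\\
\E[R_{\theta_y}-k(y);\,\theta_y<\zeta]&\ge\bz H(y).\label{opt2}
\end{align}
Moreover, with $C$ independent of $y$, every stopping time $\rho\le\theta_y\wedge\zeta$ satisfies
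\begin{equation}\label{opt3}
\E[R_{\theta_y}\one_{\{\theta_y<\zeta\}}\mid\mathcal F_\rho]\le R_\rho^++C .
\end{equation}
\end{lemma}

\section{The effective equation}\label{s4}

In this section $\E Y^2<\infty$. The proofs are in Appendix \ref{a4}. We look for a bounded non-negative $F\in C^2[0,\infty)$ such that
\begin{equation}\label{E}
-\tfrac12\sigma^2F''(x)=\big(m-qx+H(F(x))\big)^+,\qquad F(0)=0 .
\end{equation}

\begin{proposition}\label{ode}
There is exactly one such $F$. It is concave, and it increases to a value $\Phi$, which it attains at $b=(m+H(\Phi))/q$. For all $y\ge0$,
\begin{equation}\label{bounds}
\frac{qb^3}{3\sigma^2}\le\Phi\le y+\frac{(m+H(y))^3}{3\sigma^2q^2}.
\end{equation}
If $q\to0$ and $\eta^2/q\to0$, then $\Phi\to\infty$ and $\Phi=o(q^{-1/2})$.
\end{proposition}

The counterpart of \eqref{E} for the classical model has $\sigma_0$ in place of $\sigma$ and $H=0$. Its solution is
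\[
F_0(x)=\frac{m^3-((m-qx)^+)^3}{3\sigma_0^2q^2},\qquad \Phi_0=F_0(\infty)=\frac{m^3}{3\sigma_0^2q^2}.
\]
Catastrophes increase the variance, which lowers the solution, and they add the source $H$, which raises it. At the level of $\Phi$ these effects balance at exactly one loading. Let $s=1-\sigma_0^2/\sigma^2\in(0,1)$ be the share of the variance that is due to catastrophes.

\begin{proposition}\label{crit}
For each $q>0$ there is exactly one $\eta_c=\eta_c(q)\in(0,\infty)$ at which $\Phi=\Phi_0$. We have $\Phi/\Phi_0\ge1-s+s\eta_c/\eta$ for $\eta\le\eta_c$, and the reverse inequality for $\eta\ge\eta_c$.
\end{proposition}

Its size can be read from the tail of $R_\infty$ without solving \eqref{E}.

\begin{proposition}\label{size}
Let $y_q$ be the positive root of $H(y)^3=q^2y$. As $q\to0$,
\[
\eta_c(q)\asymp(q^2y_q)^{1/3},\qquad q^{-2/3}\eta_c(q)\to\infty,\qquad q^{-1/2}\eta_c(q)\to0 .
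\]
If $H(ty)/H(y)\to0$ as $y\to\infty$ for every $t>1$, then
\begin{equation}\label{light}
\eta_c(q)\sim\frac1{\mu\lav}\Big(\frac{3\sigma^2\sigma_0^2}{\beta\,\E\xi^2}\,q^2y_q\Big)^{1/3}.
\end{equation}
\end{proposition}

\section{Asymptotic solution of the control problem}\label{s5}

The natural unit of surplus for \eqref{E} is $\ell=(\Phi/q)^{1/3}$. By Proposition \ref{ode}, in the regime of the next theorem we have $b=O(\ell)$ and $1\ll\Phi\ll\ell\ll q^{-1/2}$. The proof is in Appendix \ref{a5}.

\begin{theorem}\label{approx}
Assume \eqref{A} and $\E Y^2<\infty$. Let $q\to0$ and $\eta^2/q\to0$. For every $\delta>0$,
\begin{equation}\label{Vapprox}
V(x,\lambda)=x+\Big(F(x)-\frac{\mu}{\kappa}(\lambda-\lav)\Big)^++o(\Phi)
\end{equation}
uniformly in $x\ge\delta\ell$ and $\lambda\ge\ul$. Moreover, uniformly in $x\ge0$,
\begin{equation}\label{vapprox}
v(x)=x+F_0(x)+o(\Phi).
\end{equation}
\end{theorem}

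The error in \eqref{Vapprox} is small compared with the net value $V(x,\lav)-x$, which is itself negligible compared with $x$. This is the precision needed to compare the two models.

\begin{remark}\normalfont
The strategies that give the lower bound in \eqref{Vapprox} are simple. Whenever the intensity falls back to $\lav$, the company pays the excess over a constant barrier, or closes if its surplus is too low. Between these times it pays nothing, unless the reserve passes a level obtained by slightly perturbing $F$. In that case it pays out the whole surplus.
\end{remark}

\section{Comparison with the classical model}\label{s6}

We come to the main result. The proofs for this section are in Appendix \ref{a6}.

\begin{theorem}\label{main}
Assume \eqref{A} and $\E Y^2<\infty$. For every $\eps\in(0,1)$ there is $q_0>0$ such that, for all $q\le q_0$ and $x\ge\eps/\sqrt q$,
\begin{align*}
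V(x,\lav)&>v(x)\qquad\text{if }\ 0<\eta\le(1-\eps)\eta_c(q),\\
V(x,\lav)&<v(x)\qquad\text{if }\ (1+\eps)\eta_c(q)\le\eta\le\bar\eta .
\end{align*}
\end{theorem}

At a fixed loading the surplus need not grow as $q\to0$.

\begin{proposition}\label{fixed}
Assume \eqref{A} and $\E Y^2<\infty$, and fix $\eta\in(0,\bar\eta]$. There are $x_0,q_0>0$ such that $V(x,\lav)<v(x)$ for all $x\ge x_0$ and $q\le q_0$.
\end{proposition}

If the jumps have infinite variance, equation \eqref{E} is not available. For Pareto tails we can still find the order of the transition.

\begin{theorem}\label{heavy}
Assume \eqref{A} and $\Pp(Y>y)\sim cy^{-\alpha}$ with $1<\alpha<2$. There are $c_1,c_2,q_0>0$ such that, for all $q\le q_0$ and $x\ge q^{-1/\alpha}$,
\begin{align*}
V(x,\lav)&>v(x)\qquad\text{if }\ 0<\eta\le c_1q^{1-1/\alpha},\\
V(x,\lav)&<v(x)\qquad\text{if }\ c_2q^{1-1/\alpha}\le\eta\le\bar\eta .
\end{align*}
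\end{theorem}

\begin{remark}\normalfont
A second comparison in \cite{AAM} is with a company that writes only the base business, at intensity $\ul>0$ and the same loading. Let $\E Y^2<\infty$, $\eta_c\ll\eta\ll\sqrt q$ and $x\ge q^{-1/2}$. The proof of \eqref{vapprox} works for any constant intensity, so that company has net value $(\ul/\lav)^2\Phi_0+o(\Phi)$. Proposition \ref{crit} and \eqref{bounds} give $\Phi\sim(\sigma_0/\sigma)^2\Phi_0$. Hence, if $\sigma/\sigma_0>\lav/\ul$, adding the catastrophe line lowers the value in this range, although it raises the expected profit. This condition holds for the portfolio in Example 2 of \cite{AAM}, where $\sigma^2/\sigma_0^2=232/72$ and $\lav/\ul=1.2$.
\end{remark}

\section{Examples}\label{s7}

The variable $R_\infty+r_0$ is infinitely divisible with L\'evy measure $\beta\,\Pp(\xi>u)\,du/(\kappa u)$ on $(0,\infty)$. Put $\nu=\E\xi=\mu\,\E Y/\kappa$.

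\subsection{Example 1: Exponential intensity jumps}

Here $R_\infty+r_0$ has a Gamma law with shape $\beta/\kappa$ and scale $\nu$. Hence $\log H(y)\sim-y/\nu$ and $y_q\sim\frac23\nu\log(1/q)$. By \eqref{light},
\[
\eta_c(q)\sim\frac1{\mu\lav}\Big(\frac{\sigma^2\sigma_0^2}{\beta\nu}\,q^2\log\frac1q\Big)^{1/3},\qquad \sigma^2=\sigma_0^2+2\beta\nu^2 .
\]
Example 1 of \cite{AAM} has exponential claims with $\mu=0.1$, and $\ul=0.25$, $\beta=0.5$, $\kappa=0.7$, $\E Y=2$. The factor in front of $(q^2\log(1/q))^{1/3}$ is then about $1.79$. At the loading $\eta=0.2$ used there, Proposition \ref{impatient} proves the advantage for every $x$ when $q\ge0.161$, which includes their choice $q=0.2$. By Proposition \ref{fixed}, the same portfolio is worth less than the classical one for all small $q$ and all $x$ above a fixed level.

\subsection{Example 2: Deterministic intensity jumps}

Now the support of the L\'evy measure has right endpoint $\nu$. By \cite[Thm.~26.1]{Sato} this implies $\log\Pp(R_\infty>y)\sim-(y/\nu)\log y$, and $\log H(y)$ has the same asymptotics. So \eqref{light} gives
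\[
\eta_c(q)\sim\frac1{\mu\lav}\Big(\frac{2\sigma^2\sigma_0^2}{\beta\nu}\,\frac{q^2\log(1/q)}{\log\log(1/q)}\Big)^{1/3},\qquad \sigma^2=\sigma_0^2+\beta\nu^2 .
\]

\subsection{Example 3: Pareto intensity jumps}

Let $\Pp(Y>y)\sim cy^{-\alpha}$ with $\alpha>1$. If the L\'evy measure of an infinitely divisible law on $[0,\infty)$ has a regularly varying tail, the law has an asymptotically equivalent tail \cite{EGV}. Hence
\begin{equation}\label{Hpareto}
H(y)\asymp y^{1-\alpha}\qquad\text{as }y\to\infty .
\end{equation}
For $\alpha>2$ we get $y_q\asymp q^{-2/(3\alpha-2)}$ and $\eta_c(q)\asymp q^{(2\alpha-2)/(3\alpha-2)}$. As $\alpha\downarrow2$ this exponent tends to $1/2$, which is also the limit of the exponent in Theorem \ref{heavy} as $\alpha\uparrow2$.

\section{Conclusion and Outlook}\label{s8}

Under our assumptions, and for patient shareholders of a well-capitalized company, the advantage of catastrophe risk is confined to business with thin margins. It comes from closing the company after a large event and leaving its claims unpaid. Above a critical loading, the cost of protecting future profits against the extra variability is larger than this gain. Heavier Pareto tails enlarge the range of loadings in which the shareholders benefit.

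Our thresholds are asymptotic. We have not shown that $V(x,\lav)-v(x)$ changes sign exactly once in $\eta$ for a fixed $q$, and Theorem \ref{main} does not cover small initial surplus. It is also open whether the transition in Theorem \ref{heavy} is sharp. Two natural next steps are to forbid dividends that take the surplus below the reserve, and to let the intensity be observed only through the claims.

\appendix
\section{Appendices}

\subsection{Proofs of Section \ref{s3}}\label{a3}

\pf{Proposition \ref{decomp}}
The integrals of $e^{-qt}$ with respect to $M^U$ and $M^Y$ have integrable total variation, so they are uniformly integrable martingales. Integration by parts in \eqref{dyn} gives
\begin{align*}
\E\Big[\int_{[0,\rho]}e^{-qt}dL_t+e^{-q\rho}X^L_\rho\Big]&=x+\E\int_0^\rho e^{-qt}(m-qX^L_t-\kappa R_t)\,dt,\\
\E e^{-q\rho}R_\rho&=R_0-(\kappa+q)\,\E\int_0^\rho e^{-qt}R_t\,dt .
\end{align*}
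So the first expectation equals $x+I(L,\rho)-\omega R_0$. It is at most $V(x,\lambda)$, because on $\{\rho<\tau\}$ one may pay $X^L_\rho$ at time $\rho$, and on $\{\rho=\tau<\infty\}$ we have $X^L_\rho<0$. This is the lower bound. For the upper bound take $\rho=\tau$. By the compensation formula and \eqref{A},
\begin{align*}
\E e^{-q\tau}|X^L_\tau|&=\E\int_0^\tau e^{-qt}\lambda_t\,\E(U-u)^+\big|_{u=X^L_{t-}}dt\\
&\le D\,\E\int_0^\tau e^{-qt}\lambda_t\,\Pp(U>u)\big|_{u=X^L_{t-}}dt=D\,\E e^{-q\tau}\le D .
\end{align*}
\eop

\pf{Proposition \ref{impatient}}
If $\lambda_0=\lav$, then $\E\Lambda_t=\lav t$, and $\Lambda_t$ is not degenerate for $t>0$. Pay out $x$ and all premiums until the first claim. Jensen's inequality gives
\[
V(x,\lav)\ge x+p\int_0^\infty e^{-qt}\,\E e^{-\Lambda_t}dt>x+\frac p{q+\lav}.
\]
For exponential claims the classical optimal strategy is a barrier strategy, and the barrier is zero when $p\lav/\mu\le(q+\lav)^2$, see \cite{Ger,Ava}. This is the stated condition. \eop

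\pf{Lemma \ref{cycle}}
(1) If the $\xi_k$ arriving in a unit time interval add up to more than $e^\kappa r_0$, then $R>0$ at its end. So $\theta_0$ has an exponential moment that is bounded uniformly in $R_0$. By Wald's identity,
\begin{equation}\label{over}
\E R_{\theta_0}\le R_0^++\E\sum_{T_k\le\theta_0}\xi_k\le R_0^++C .
\end{equation}
Let $W(r)=(1+r/r_0)^{1/2}$. For $r\ge0$ the generator of $R$ applied to $W$ is at most
\[
W(r)\Big(-\frac\kappa2+\beta\,\E\big[(1+\xi/r_0)^{1/2}-1\big]\Big).
\]
The bracket is negative, because $(1+u)^{1/2}-1<u/2$ for $u>0$ and $\beta\,\E\xi=\kappa r_0$. Hence $\E e^{c(\zeta-\theta_0)}\le\E W(R_{\theta_0})$ for some $c>0$. Now use \eqref{over} and the Cauchy--Schwarz inequality.

(2) The first identity is the cycle formula for regenerative processes \cite[Ch.~VI]{Asm}. It gives $\E\Lambda_\zeta=\lav\bz$. The formula for $S$ follows from \eqref{dyn}. The moments of $M_\zeta$ follow by optional stopping, since $\langle M\rangle_t=\Lambda_t\E U^2+\beta t\,\E\xi^2$. Finally, $Z=\mu\lav\zeta-M_\zeta$ and $R^*\le\sum_{T_k\le\zeta}\xi_k=M^Y_\zeta+\beta\zeta\,\E\xi$.

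(3) The variable $R_\infty$ is unbounded above. It has no positive atoms by (2), because $R$ spends zero time at each positive level. If $\E Y^2<\infty$, then $\E R_\infty^2=\beta\,\E\xi^2/(2\kappa)<\infty$, and $yH(y)\le\kappa\,\E[R_\infty^2;R_\infty>y]\to0$. \eop

\pf{Lemma \ref{option}}
The reserve moves down only continuously, at speed $\kappa(R+r_0)$, and $k'(u)=u/(u+r_0)$. So during a descent from $y_2$ to $y_1\ge0$, the time integral of $\kappa R_t\one_{\{y_1<R_t\le y_2\}}$ is at least $k(y_2)-k(y_1)$. With the cycle formula this gives
\[
\bz H(y)=\E\int_0^\zeta\kappa R_t\one_{\{R_t>y\}}dt\ge\E(k(R^*)-k(y))^+\ge\frac y{y+r_0}\,\E(R^*-y)^+,
\]
which is \eqref{opt1}. On $A=\{\theta_y<\zeta\}$ the reserve is non-negative during $[\theta_y,\zeta]$, and it descends from $y$ to $0$ in this interval. By \eqref{dyn} and optional stopping,
\[
\E[R_{\theta_y};A]=\E\Big[\int_{\theta_y}^\zeta\kappa R_t\,dt;A\Big]\ge\bz H(y)+k(y)\Pp(A),
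\]
which is \eqref{opt2}. Lastly, $R_{\theta_y}\one_A=R_{\theta_y\wedge\zeta}$, and $R$ is a non-negative supermartingale on $[\theta_0,\zeta]$. So the left side of \eqref{opt3} is at most $\E[R_{\rho\vee\theta_0}\mid\mathcal F_\rho]$. Apply the strong Markov property and \eqref{over}. \eop

\subsection{Proofs of Section \ref{s4}}\label{a4}

We allow any real $m>-H(0)$ in \eqref{E}, and write $F_m$, $\Phi_m$, $b_m$ when the dependence on $m$ matters.

\pf{Proposition \ref{ode}}
A bounded solution is concave, hence non-decreasing with $F'(\infty)=0$. So \eqref{E} is equivalent to
\begin{equation}\label{int}
F(x)=\frac2{\sigma^2}\int_0^\infty(x\wedge u)\big(m-qu+H(F(u))\big)^+du .
\end{equation}
The integrand vanishes for $u\ge(m+H(0))/q$. The right side maps the non-negative continuous functions on $[0,(m+H(0))/q]$ continuously into a bounded, equi-Lipschitz subset. Schauder's theorem gives a solution.

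We have the following comparison principle. If $G\in C^2[0,\infty)$ is bounded and non-negative and $-\frac12\sigma^2G''\ge(m-qx+H(G))^+$, then $F\le G$. Indeed, on a component of $\{F>G\}$ the function $F-G$ would be convex, bounded and zero at the finite endpoints, which is impossible. This gives uniqueness.

The function $m-qx+H(F(x))$ decreases strictly from a positive value. Let $b$ be its zero. Then $F=\Phi$ exactly on $[b,\infty)$, and $qb=m+H(\Phi)$. For $0\le y<\Phi$ define $x_y$ by $F(x_y)=y$. From \eqref{int},
\begin{equation}\label{tail}
\Phi-y=\frac2{\sigma^2}\int_{x_y}^\infty(u-x_y)\big(m-qu+H(F(u))\big)^+du .
\end{equation}
The upper bound in \eqref{bounds} follows from $H(F(u))\le H(y)$ for $u\ge x_y$. The lower bound follows by taking $y=0$ and using $H(F(u))\ge H(\Phi)$.

For $m>0$ the lower bound gives $H(\Phi)^3\le3\sigma^2q^2\Phi$, so $\Phi\to\infty$ as $q\to0$. In the upper bound take $y=\delta/\sqrt q$, for which $H(y)=o(\sqrt q)$. If $m=o(\sqrt q)$, we get $\Phi\sqrt q\le\delta+o(1)$ for every $\delta>0$. \eop

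We record two further estimates. Since $F$ is concave, $|F''|$ is non-increasing and $\Phi=\int_0^\infty u|F''(u)|\,du$, we have
\begin{equation}\label{reg}
F'(x)\le\Phi/x,\qquad|F''(x)|\le2\Phi/x^2 .
\end{equation}
For $m'<m$ the comparison principle gives $F_{m'}\le F_m$, so $H(F_m)\le H(F_{m'})$. By \eqref{int} and the formula for $b$,
\begin{equation}\label{lip}
0\le F_m-F_{m'}\le(m-m')\,b_m^2/\sigma^2,\qquad b_m\le b_{m'}+(m-m')/q .
\end{equation}

\pf{Proposition \ref{crit}}
The function $G=(1-s)F_0$ solves $-\frac12\sigma^2G''=(m-qx)^+$. For $t>1$ put
\[
G_t(x)=t^2F_m(x/t)+(t^3-t^2)G(x/t).
\]
Since $G_t(x)\ge F_m(x/t)$, we have
\begin{align*}
-\tfrac12\sigma^2G_t''(x)&=\big(m-qx/t+H(F_m(x/t))\big)^++(t-1)(m-qx/t)^+\\
&\ge\big(tm-qx+H(G_t(x))\big)^+ .
\end{align*}
Hence $F_{tm}\le G_t$. Let $x\to\infty$ and recall that $\Phi_0$ is proportional to $m^3$. It follows that $(\Phi-(1-s)\Phi_0)/m^2$ is non-increasing in $m>0$. This quantity is positive because $H>0$, and continuous by \eqref{lip}. So
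\[
\Phi/\Phi_0=1-s+f(\eta)/\eta
\]
with $f$ positive, continuous and non-increasing. The equation $f(\eta)=s\eta$ has exactly one root $\eta_c$, and the inequalities follow by comparing $f(\eta)$ with $f(\eta_c)$. \eop

\pf{Proposition \ref{size}}
Take $\eta=\eta_c$, so that $m^3=3\sigma_0^2q^2\Phi$. For $0<t<s$, the upper bound in \eqref{bounds} with $y=t\Phi$ reads $1-t\le(1-s)(1+H(t\Phi)/m)^3$. For $s<t<1$ and $y=t\Phi$, dropping $H$ from \eqref{tail} gives $1-t\ge(1-s)((1-qx_y/m)^+)^3$. So $x_y\ge cm/q$ for some $c=c(t)\in(0,1)$. Integrating only over $[0,cm/q]$ in \eqref{int} then gives $\Phi\ge H(t\Phi)c^2m^2/(\sigma^2q^2)$. Altogether, with constants depending on $t$,
\begin{equation}\label{two}
H(t\Phi)\ge cm\quad(0<t<s),\qquad H(t\Phi)\le Cm\quad(s<t<1).
\end{equation}
Since $m^3\asymp q^2\Phi$ and $H$ is non-increasing, $H(y)^3\ge q^2y$ when $y$ is a small multiple of $\Phi$, and $H(y)^3\le q^2y$ when $y$ is a large multiple. So $\Phi\asymp y_q$ and $m\asymp(q^2y_q)^{1/3}=H(y_q)$. The two limits follow from $y_q\to\infty$ and $q^2y_q^4=(y_qH(y_q))^3\to0$.

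Under the additional assumption, \eqref{two} and $m\asymp H(y_q)$ give $\limsup t\Phi/y_q\le1$ for $t<s$ and $\liminf t\Phi/y_q\ge1$ for $t>s$. So $\Phi\sim y_q/s$. This is \eqref{light}, because $s=\beta\,\E\xi^2/\sigma^2$. \eop

\subsection{Proofs of Section \ref{s5}}\label{a5}

Expectations over a cycle refer to $R_0=0$ unless stated otherwise. The next two lemmas also hold for the classical model, with the same proofs. There one takes $\zeta\equiv1$, $R\equiv0$, $H\equiv0$ and $\sigma_0$ in place of $\sigma$. The first lemma does not need $\E Y^2<\infty$.

\begin{lemma}\label{upper}
Let $K>0$ and $g(x)=\min\{qx,p\}$. Let $\phi:\mathbb R\to[0,\infty)$ be bounded and non-decreasing, and suppose that for all $x\ge0$
\begin{equation}\label{U}
\E\big[m\hz+\max\{e^{-q\zeta}\phi(x+S),R^*\}\big]-\phi(x)\le\E(\zeta\wedge K)\,g(x)-Kpq\bz .
\end{equation}
Then $I^*(x,\lav)\le\phi(x)+Kp$. For any initial intensity $\lambda$, with expectations taken from that initial state,
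\begin{equation}\label{delay}
I^*(x,\lambda)\le m\,\E\zeta+\E\max\{\phi(x+p\zeta),R^*\}+Kp .
\end{equation}
\end{lemma}

\pf{Lemma \ref{upper}}
Fix $L$ and $\rho$, let $R_0=0$, and put $g_t=g(X^L_t)\one_{\{t<\rho\}}$. This process increases at rate at most $pq$. So $u=e^{-q\zeta}g_\zeta-pq\zeta$ satisfies $u\le e^{-qt}g_t$ for all $t\le\zeta$. In particular $u\le g_0$ and $\int_0^\zeta e^{-qt}g_t\,dt\ge(\zeta\wedge K)u$. Therefore
\[
Ke^{-q\zeta}g_\zeta-\int_0^\zeta e^{-qt}g_t\,dt\le(K-\zeta\wedge K)g_0+Kpq\zeta .
\]
Let $\psi=\phi+Kg$. On $\{\rho>0\}$, since $X^L_\zeta\le X^L_0+S$,
\begin{multline*}
\int_0^{\zeta\wedge\rho}e^{-qt}(m-qX^L_t)\,dt+\omega e^{-q\rho}R_\rho\one_{\{\rho\le\zeta\}}+e^{-q\zeta}\psi(X^L_\zeta)\one_{\{\rho>\zeta\}}\\
\le m\hz+\max\{e^{-q\zeta}\phi(X^L_0+S),R^*\}+(K-\zeta\wedge K)g_0+Kpq\zeta .
\end{multline*}
By \eqref{U} the right side has conditional expectation at most $\psi(X^L_0)$ given $\mathcal F_0$. The same holds for each later cycle, given the past at its start. Summing over the cycles gives $I(L,\rho)\le\psi(x)\le\phi(x)+Kp$. For \eqref{delay}, apply this bound from time $\zeta$ on. The running reward before $\zeta$ is at most $m\zeta$, and stopping by time $\zeta$ yields at most $R^*$. \eop

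For the second lemma, consider a sequence of parameters $(q,\eta)$ and of scales $\ell$ such that
\begin{equation}\label{scales}
q\to0,\qquad h:=q\ell^3\to\infty,\qquad q\ell^2=O(1),\qquad m=O(q\ell).
\end{equation}
Then $\ell\to\infty$, $h=O(\ell)$, $m\ell=O(1)$ and $q\ell=h/\ell^2\to0$. Fix $\eps\in(0,1)$. A \emph{test function} is a sequence of non-decreasing functions $\phi$ on $[-\eps\ell,\infty)$ with Lipschitz derivatives such that
\[
|\phi|+\ell|\phi'|+\ell^2|\phi''|=O(h)\quad\text{uniformly}.
\]
We extend $\phi$ continuously by a constant to the left of $-\eps\ell$, and put
\[
\mathcal D\phi(x)=\tfrac12\sigma^2\phi''(x)+m\phi'(x)-q\phi(x)+m-qx .
\]

\begin{lemma}\label{transfer}
Assume $\E Y^2<\infty$ and \eqref{scales}, and let $\phi$ be a test function. The following hold eventually along the sequence, for all $x\ge0$.

(a) If $\phi\ge\eps h$ and $\mathcal D\phi+H(\phi-\eps h)\le-\eps q\ell$ a.e.\ on $[-\eps\ell,\infty)$, then \eqref{U} holds with a fixed $K$.

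(b) Let $\phi\le0$ on $(-\infty,\eps\ell]$, and let $\phi$ be constant on $[\bar b,\infty)$, where $0<\bar b=O(\ell)$. If $\mathcal D\phi+H((\phi+\eps h)^+)\ge\eps q\ell$ a.e.\ on $[0,\bar b+\eps\ell]$, then some pair $(L,\rho)$ started at $(x,\lav)$ has $I(L,\rho)\ge\phi^+(x)$.
\end{lemma}

\pf{Lemma \ref{transfer}}
All error terms are uniform in $x$.

\emph{Step 1: expansion over a cycle.} The variable $\Xi=Z+(1+\bar\eta)\mu\lav\zeta$ is square integrable, does not depend on $(q,\eta)$, and dominates $|S|$. By a diagonal argument, choose $a\to\infty$ with $a=o(\ell)$ and $\E[\Xi^2;\Xi>a]=o(a^2/\ell^2)$. Then
\[
\Pp(\Xi>a)=o(\ell^{-2}),\qquad\E[\Xi;\Xi>a]=o(\ell^{-1}).
\]
Let $S'=S\one_{\{\Xi\le a\}}$. Then $\E S'=m\bz+o(1/\ell)$, $\E S'^2\to\sigma^2\bz$ and $\E\phi(x+S)=\E\phi(x+S')+o(q\ell)$. Taylor's formula gives
\[
\E\phi(x+S')=\phi(x)+\phi'(x)\E S'+\tfrac12\E S'^2\int\phi''(x+u)\,\pi(du).
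\]
Here $\pi$ is the absolutely continuous probability measure on $[-a,a]$ defined by $\int f\,d\pi=2\,\E[S'^2\int_0^1(1-t)f(tS')\,dt]/\E S'^2$. Next,
\[
\E[(1-e^{-q\zeta})\phi(x+S)]=q\bz\phi(x)+O(q^2h+qh/\ell),\qquad m\,\E\hz=m\bz+O(q).
\]
These errors are $O(q)=o(q\ell)$. On $[x-a,x+a]$ the function $\phi$ varies by $o(h)$, and $m\phi'-q\phi-qx$ varies by $o(q\ell)$. Hence, for $x\ge0$,
\begin{equation}\label{exp}
\E[m\hz+e^{-q\zeta}\phi(x+S)]-\phi(x)=\bz\Big(qx+\int\mathcal D\phi(x+u)\,\pi(du)\Big)+o(q\ell).
\end{equation}

\emph{Step 2: proof of (a).} Put $y=\phi(x)-\eps h/2\ge\eps h/2$. On $\{\Xi\le a\}$ we have $q\zeta=o(1)$, so eventually $e^{-q\zeta}\phi(x+S)\ge y$ there. By \eqref{opt1},
\begin{align*}
\E\big(R^*-e^{-q\zeta}\phi(x+S)\big)^+&\le\E(R^*-y)^++y\,\Pp(\Xi>a)\\
&\le(1+o(1))\bz H(y)+o(q\ell).
\end{align*}
The hypothesis on $[-\eps\ell,0]$ and monotonicity give $H(y)=O(q\ell)$. Also $H(y)\le H(\phi(x+u)-\eps h)$ for $|u|\le a$. By \eqref{exp} and the hypothesis, the left side of \eqref{U} is at most $\bz(qx-\eps q\ell/2)$. It is also $O(q\ell)$, because $\mathcal D\phi(x)+qx=O(q\ell)$. So it is at most
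\[
\bz\big(q\min\{x,C\ell\}-\eps q\ell/2\big).
\]
Eventually $g(x)\ge q\min\{x,C\ell\}$. Choose $K$ with $C(\bz-\E(\zeta\wedge K))\le\eps\bz/4$. Since $Kpq=o(q\ell)$, \eqref{U} follows.

\emph{Step 3: proof of (b).} At the start of each cycle, pay the excess over $\bar b$. This does not change the value of $\phi$. Let $x\le\bar b$ be the remaining surplus. If $\phi(x)\le0$, stop; the reward is $0=\phi^+(x)$. Otherwise $x>\eps\ell$. Then put $y=\phi(x)+\eps h/2$, pay nothing during the cycle, and stop at $\theta_y\wedge\tau$ if this time falls in the cycle.

Let $A=\{\theta_y<\zeta\}$ and $B=\{\tau\le\theta_y\wedge\zeta\}$. Then
\[
\Pp(A)\le\Pp(R^*>\eps h/2)\to0,\qquad\Pp(B)\le\Pp(Z>\eps\ell)=o(\ell^{-2}).
\]
We bound three contributions. First, the running reward in the cycle is at least $m\hz-m\zeta\one_{A\cup B}-q\zeta(x+p\zeta)$. Its expectation is at least
\begin{equation}\label{b1}
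m\,\E\hz-\bz qx-o(q\ell).
\end{equation}
Second, since $\omega e^{-q\zeta}\ge1-q/\kappa-q\zeta$, the reward from stopping in the cycle is at least
\[
R_{\theta_y}\one_A-R_{\theta_y}\one_{A\cap B}-q(1/\kappa+\zeta)R^*-r_0\one_B .
\]
Claims and catastrophes a.s.\ do not coincide, so $R_\tau\le y$ on $B$. By \eqref{opt3}, $\E[R_{\theta_y};A\cap B]\le(y+C)\Pp(B)=o(q\ell)$. By \eqref{opt2}, the expected reward from stopping is at least
\begin{equation}\label{b2}
\bz H(y)+k(y)\Pp(A)-o(q\ell).
\end{equation}
Third, $\E[e^{-q\zeta}\phi^+(x+S);(A\cup B)^c]$ is at least
\begin{equation}\label{b3}
\E e^{-q\zeta}\phi(x+S)-\phi(x+a)\Pp(A)-O(h)\big(\Pp(\Xi>a)+\Pp(B)\big),
\end{equation}
and the last term is $o(q\ell)$.

Eventually $k(y)=y-O(\log h)\ge\phi(x+a)$, and $H(y)\ge H((\phi(x+u)+\eps h)^+)$ for $|u|\le a$. By \eqref{exp} and the hypothesis, the sum of \eqref{b1}--\eqref{b3} is at least $\phi(x)+\bz\eps q\ell-o(q\ell)\ge\phi(x)$. So the accumulated reward, plus the discounted value of $\phi^+$ if we have not stopped, is a submartingale along the cycles. Since $\phi$ is bounded, (b) follows. \eop

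\pf{Theorem \ref{approx}}
Take $\ell=(\Phi/q)^{1/3}$, so that $h=\Phi$. By Proposition \ref{ode}, $m\le qb=O(q\ell)$, and \eqref{scales} holds with $h/\ell=q\ell^2\to0$. Hence $m\phi'-q\phi=o(q\ell)$ for every test function. Fix $0<\eps<\min\{1,\delta/4\}$. Below, $C_\delta$ does not depend on $\eps$.

\emph{Step 1: a supersolution.} Let $m'=m+4\eps q\ell$ and
\[
\overline\phi(x)=F_{m'}(x+2\eps\ell)+\eps h .
\]
By \eqref{lip} and \eqref{reg} this is a test function. By \eqref{E}, for $x\ge-\eps\ell$,
\[
\tfrac12\sigma^2\overline\phi''+m-qx+H(\overline\phi-\eps h)\le-2\eps q\ell .
\]
So Lemma \ref{transfer}(a) applies.

\emph{Step 2: a subsolution.} Now let $m'=m-5\eps q\ell$, which eventually exceeds $-H(0)/2$. We must cut off the curvature of $F_{m'}$ near zero. The continuous function $|F_{m'}''|$ decreases from at least $H(0)/\sigma^2$ to zero, and $h/\ell^2\to0$. So there is $z_0$ with $|F_{m'}''(z_0)|=2h/(\eps\ell)^2$. By \eqref{reg} and $\Phi_{m'}\le h$, we have $z_0\le\eps\ell$. Let $\widetilde F$ equal $F_{m'}$ on $[z_0,\infty)$, and equal its second-order Taylor polynomial at $z_0$ on $(-\infty,z_0]$.

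Then $\widetilde F$ is concave and non-decreasing, $|\widetilde F''|\le2h/(\eps\ell)^2$, and $\widetilde F$ is constant beyond $b_{m'}$, which is $O(\ell)$ by \eqref{bounds}. Since $\widetilde F(z_0-u)\le h-hu^2/(\eps\ell)^2$ for $u\ge0$, we have $\widetilde F\le0$ on $(-\infty,-\eps\ell]$. Moreover,
\[
\tfrac12\sigma^2\widetilde F''(z)+m'-qz+H(\widetilde F^+(z))\ge-q(z-b_{m'})^+ .
\]
This is an equality for $z\ge z_0$, and it follows for $z<z_0$ by monotonicity. Put
\[
\underline\phi(x)=\widetilde F(x-2\eps\ell)-\eps h,\qquad\bar b=b_{m'}+2\eps\ell .
\]
This is a test function, it is negative on $(-\infty,\eps\ell]$, and on $[0,\bar b+\eps\ell]$
\[
\tfrac12\sigma^2\underline\phi''+m-qx+H((\underline\phi+\eps h)^+)\ge2\eps q\ell .
\]
So Lemma \ref{transfer}(b) applies. By \eqref{reg} and \eqref{lip},
\begin{equation}\label{close}
|\overline\phi(x)-F(x)|+|\underline\phi(x)-F(x)|\le C_\delta\eps h\qquad(x\ge\delta\ell).
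\end{equation}

\emph{Step 3: the initial intensity.} Let $R_0\le2h$. Lemma \ref{cycle}(1) gives $\E\zeta=O(\log h)$ and $\E\zeta^2=O(h)$. We have $R^*\le R_0^++\sum_{T_k\le\zeta}\xi_k$, and $\overline\phi$ has Lipschitz constant $o(1)$. So \eqref{delay} and Wald's identity give
\[
I^*(x,\lambda)\le\max\{\overline\phi(x),R_0\}+O(\log h).
\]
For the lower bound, first let $x\le\bar b$. Pay nothing until $\zeta$, stop if ruin occurs by then, and otherwise use the pair of Lemma \ref{transfer}(b). Ruin by time $\zeta$ requires $Z>x$, and then $\underline\phi^+(x-Z)=0$. By \eqref{dyn}, $\E Z=\mu\lav\E\zeta+R_0=O(h)=o(\ell)$. Hence
\[
I^*(x,\lambda)\ge\E[e^{-q\zeta}\underline\phi^+(x-Z)]-q\,\E[\zeta(x+p\zeta)]-r_0\ge\underline\phi(x)-o(h).
\]
Since $(1-\omega)R_0=o(h)$ and $V\ge x$, Proposition \ref{decomp} yields
\[
(\underline\phi(x)-R_0)^+-o(h)\le V(x,\lambda)-x\le(\overline\phi(x)-R_0)^++o(h).
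\]
The lower bound extends to $x>\bar b$ because $V-x$ is non-decreasing. By \eqref{close}, and since $\eps$ is arbitrary, \eqref{Vapprox} holds for $R_0\le2h$. At $R_0=2h$ it says that $V-x=o(h)$. Monotonicity in $\lambda$ extends this to larger $R_0$.

\emph{Step 4: the classical model.} Repeat Steps 1 and 2 with the same $\ell$ and $h$. In place of $F_{m'}$ and $\widetilde F$, use the formula for $F_0$, with $m'$ instead of $m$, on the whole real line. No cut-off is needed. These functions have slope at most $Ch/\ell$ on $[-3\ell,\infty)$, so the analogue of \eqref{close} holds for all $x\ge0$. If $m'\le0$ in Step 2, then $\Phi_0\le C\eps^3h$ and the bound $v(x)\ge x$ suffices. This proves \eqref{vapprox}. \eop

\subsection{Proofs of Section \ref{s6}}\label{a6}

Put $w=m^2/q$. We begin with two estimates for large $w$, neither of which needs $\E Y^2<\infty$. The root $\gamma$ of \eqref{lund} is continuous in $m$, and $\gamma\sim2m/\sigma_0^2$ as $m\to0$. So $\gamma\asymp m$ for $\eta\le\bar\eta$.

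\begin{lemma}\label{classical}
For all large $w$, all $\eta\le\bar\eta$ and all $x\ge0$,
\[
v(x)-x\ge\frac mq-\frac{2\log w}\gamma-\frac mqe^{-\gamma x}-\frac Cm .
\]
\end{lemma}

\pf{Lemma \ref{classical}}
Let $L$ be the barrier strategy at $b_0=2(\log w)/\gamma\le m/q$, and let $x\le b_0$. By \eqref{lund}, the process
\[
e^{-qt-\gamma X^L_t}-\gamma e^{-\gamma b_0}\int_0^te^{-qu}dL_u,
\]
stopped at $\tau$, is a local supermartingale that is bounded below. By Proposition \ref{decomp}, $\gamma v(b_0)=O(w)$. Hence
\[
\E e^{-q\tau}\le e^{-\gamma x}+\gamma w^{-2}v(b_0)\le e^{-\gamma x}+C/w .
\]
Now use $v(x)-x\ge I(L,\tau)\ge(m/q-b_0)(1-\E e^{-q\tau})$ and $m/(qw)=1/m$. For $x>b_0$, use the monotonicity of $v(x)-x$ and $e^{-\gamma b_0}=w^{-2}$. \eop

For the shot-noise model we apply Lemma \ref{upper} to functions of the form $\phi=\Gamma(1-\chi/2)$. Here $\chi:\mathbb R\to[0,1]$ is non-increasing, and $\Gamma=m/q-b_1\ge6r_0$ with $b_1>0$. We have $m\hz+e^{-q\zeta}\Gamma-\Gamma=qb_1\hz$. Also $e^{-q\zeta}\phi\ge\Gamma/6$ on $\{\zeta\le1/q\}$, and $\Gamma\,\Pp(\zeta>1/q)\le Cq$. By \eqref{opt1}, the left side of \eqref{U} is therefore at most
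\begin{equation}\label{U2}
\bz qb_1-\frac\Gamma2\Big(\E e^{-q\zeta}\chi(x+S)-\chi(x)\Big)+2\bz H(\Gamma/6)+Cq .
\end{equation}

\pf{Theorem \ref{main} and Proposition \ref{fixed}}
If the theorem were false, it would fail along a sequence $(q,\eta,x)$ with $q\to0$. We may assume that $m$ converges and that $w$ converges in $[0,\infty]$. Since $\eta_c=o(\sqrt q)$, the range $\eta\le(1-\eps)\eta_c$ occurs only in the first case below.

\emph{Case 1: $w\to0$.} Eventually $x\ge\max\{\ell,b\}\ge m/q$. By Theorem \ref{approx},
\[
V(x,\lav)-v(x)=\Phi-\Phi_0+o(\Phi).
\]
By Proposition \ref{crit}, $\Phi/\Phi_0\ge1+s\eps$ if $\eta\le(1-\eps)\eta_c$, and $\Phi/\Phi_0\le1-s\eps/2$ if $\eta\ge(1+\eps)\eta_c$. So the difference eventually has the asserted sign.

\emph{Case 2: $w$ has a limit in $(0,\infty)$.} Take $\ell=h=q^{-1/2}$. We recall the solution of the Brownian dividend problem \cite{GS}. For $\varsigma>0$, let $r_1>0>r_2$ be the roots of $\frac12\varsigma^2r^2+mr=q$. Put
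\[
W(x)=e^{r_1x}-e^{r_2x},\qquad b^\varsigma=\frac{2\log(-r_2/r_1)}{r_1-r_2}.
\]
Let $B_\varsigma(x)=W(x)/W'(b^\varsigma)-x$ for $x\le b^\varsigma$, and $B_\varsigma(x)=m/q-b^\varsigma$ for $x\ge b^\varsigma$. This function is $C^2$, concave and non-decreasing on $\mathbb R$, and $B_\varsigma(0)=0$. With $\varsigma$ in place of $\sigma$ in $\mathcal D$, it satisfies $\mathcal DB_\varsigma(x)=-q(x-b^\varsigma)^+$. The rescaled function $B_\varsigma(\ell z)/\ell$ depends only on $\varsigma$, $w$ and $z$.

Let $\eps'\in(0,1)$, and take $C$ independent of $\eps'$ such that $|B_\sigma|,|B_{\sigma_0}|\le C\eps'h$ on $[-\eps'\ell,\eps'\ell]$. Since $H(\eps'h)=o(1/h)=o(q\ell)$, Lemma \ref{transfer}(a), with $\eps'$ in place of $\eps$, applies to $B_\sigma+(C+2)\eps'h$. In the classical model, part (b) applies to $B_{\sigma_0}-(C+2)\eps'h$. With $\Delta=B_{\sigma_0}-B_\sigma$ we obtain
\[
v(x)-V(x,\lav)\ge\Delta(x)-o(\ell).
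\]
It remains to show that $\Delta>0$ on $(0,\infty)$. Indeed, scaling and continuity in $w$ then give $\Delta\ge c\ell$ on $[\eps\ell,\infty)$. With $t=m(m^2+2q\varsigma^2)^{-1/2}$ one computes
\[
b^\varsigma=\frac mq\,\frac{1-t^2}t\,\mathrm{artanh}\,t=\frac mq\Big(1-\sum_{j\ge1}\frac{2t^{2j}}{4j^2-1}\Big).
\]
So $b^\sigma>b^{\sigma_0}$, and $\Delta$ is a positive constant on $[b^\sigma,\infty)$. On $[0,b^\sigma]$,
\[
\tfrac12\sigma^2\Delta''+m\Delta'-q\Delta=\tfrac12(\sigma^2-\sigma_0^2)B_{\sigma_0}''-q(x-b^{\sigma_0})^+\le0 .
\]
Since $\Delta(0)=0$, the strong maximum principle gives $\Delta>0$ on $(0,b^\sigma]$.

\emph{Case 3: $w\to\infty$.} We first find $r\asymp m$, $a=O(1/m)$ and a fixed $c_0\in(0,1)$ such that, eventually, $\widetilde S=\max\{S,-a\}$ satisfies
\begin{equation}\label{gap}
r\le(1-c_0)\gamma,\qquad\E e^{-r\widetilde S}\ge1+cm^2 .
\end{equation}
Suppose that $m\to0$. Take $\sigma_0<\sigma_1<\sigma$, $r=2m/\sigma_1^2$ and $a=1/m$. Then $\E\widetilde S=m\bz+o(m)$, because $|S|\le\Xi$ and $\E\Xi^2<\infty$. Fatou's lemma gives $\liminf r^{-2}\E[e^{-r\widetilde S}-1+r\widetilde S]\ge\sigma^2\bz/2$. So
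\[
\E e^{-r\widetilde S}-1\ge\bz rm(\sigma^2/\sigma_1^2-1)-o(m^2),
\]
and \eqref{gap} holds. Suppose instead that $m$ has a positive limit. At the limiting parameters, conditioning on the intensity and using \eqref{lund} gives
\[
\E e^{-\gamma S}=\E\exp\Big(\frac{\gamma p}{\lav}(\Lambda_\zeta-\lav\zeta)\Big)\in(1,\infty].
\]
Here we used Jensen's inequality: $\mu(\Lambda_\zeta-\lav\zeta)=M^Y_\zeta$ has mean zero and positive variance. By monotone convergence, $\E e^{-\gamma\widetilde S}>1$ for a large fixed $a$. Bounded convergence then gives \eqref{gap} for a fixed $r$ slightly below the limit of $\gamma$.

Let $\chi(x)=\min\{1,e^{-r(x+a)}\}$. For $x\ge0$ we have $\chi(x+S)\ge\chi(x)e^{-r\widetilde S}$. Since $ra=O(1)$ and $q=o(m^2)$,
\[
\E e^{-q\zeta}\chi(x+S)-\chi(x)\ge\chi(x)\big(\E e^{-r\widetilde S}-1-e^{ra}q\bz\big)\ge cm^2e^{-rx}.
\]
Put $x_1=(2-\eps')(\log w)/r$ and $b_1=(1-2\eps')x_1$. Fix $\eps'>0$ so small that $b_1\ge(2+c_0)(\log w)/\gamma$. Then $x_1=o(m/q)$, $\Gamma\sim m/q\to\infty$ and $H(\Gamma/6)=o(q/m)$. So \eqref{U2} is at most
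\[
\bz qb_1-c\,\frac{m^3}qe^{-rx}+C\frac qm .
\]
Choose $K$ with $\E(\zeta\wedge K)\ge(1-\eps')\bz$. For $x\ge x_1$, \eqref{U} holds because $(1-\eps')qx_1-qb_1=\eps'qx_1\asymp(q/m)\log w$. For $x\le x_1$ it holds because $(m^3/q)e^{-rx}\ge(q/m)w^{\eps'}$, which dominates all the other terms. Lemma \ref{upper} and Proposition \ref{decomp} give
\[
V(x,\lav)-x\le\frac mq-\frac{(2+c_0)\log w}\gamma-c\,\frac mqe^{-rx}+C .
\]
Compare this with Lemma \ref{classical}. Eventually $V(x,\lav)<v(x)$ for all $x$ with $ce^{-rx}\ge e^{-\gamma x}$, and so for all $x\ge C/m$. Since $1/m=o(q^{-1/2})$, the theorem is proved. For fixed $\eta$ the numbers $r$ and $a$ do not depend on $q$, and the last conclusion is Proposition \ref{fixed}. \eop

\pf{Theorem \ref{heavy}}
Put $x_1=q^{-1/\alpha}$. The two ranges of $\eta$ mean that $m/q$ is at most a small multiple of $x_1$, or at least a large multiple.

\emph{Small loadings.} Let $y=\delta x_1$ and $T=y^\alpha$, so that $qT=\delta^\alpha\le1$. Splitting the jumps of $M^Y$ at $y$, we get for large $y$
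\[
\E|M_T|\le\sigma_0\sqrt T+\big(\beta T\,\E[\xi^2;\xi\le y]\big)^{1/2}+2\beta T\,\E[\xi;\xi>y]\le Cy .
\]
Start at $(Ky,\lav)$, pay nothing, and let $\rho=\theta_y\wedge\tau\wedge T$. Since $X_t\ge Ky-r_0+M_t$, Doob's inequality gives $\Pp(\tau\le T)\le Cy/(Ky-r_0)$. Also
\[
\Pp(\theta_y\le T)\ge1-\exp\big(-\beta T\,\Pp(\xi>y+r_0)\big)\ge2c .
\]
These constants do not depend on $\delta$. Fix $K$ so large that $\Pp(\theta_y\le T<\tau)\ge c$. For $t<\rho$ we have $X_t\le(K+1)y+mt+|M_t|$ and $qmt\le m$. Hence
\[
I(0,\rho)\ge\omega e^{-1}cy-r_0-\delta^\alpha(K+1+C)y .
\]
Fix $\delta\le1/K$ so small that the right side is at least $c'x_1$, with $c'>0$, for all small $q$. Then $V(x,\lav)-x\ge c'x_1$ for $x\ge x_1$. Since $v(x)-x\le m/q+D$, the first assertion follows.

\emph{Large loadings.} Suppose that $\xi_1>4x_1+r_0$. Then $R^*>4x_1$. Also $\mu\Lambda_\zeta\ge R^*$, because $R$ decreases at speed at most $\mu\lambda_t$. Given the intensity, $Z$ has mean $\mu\Lambda_\zeta$ and variance $\Lambda_\zeta\E U^2$. So for small $q$, Chebyshev's inequality gives $Z>2x_1$ with conditional probability at least $1/2$. Moreover $\Pp(p\zeta>x_1)=O(x_1^{-2})$, and $p\zeta\le x_1$ implies $q\zeta\le1$. Hence
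\[
\E[e^{-q\zeta};S<-x_1]\ge cx_1^{-\alpha}=cq .
\]
In \eqref{U2} take $\chi=\one_{(-\infty,0)}$ and $b_1=x_1/4$. By choosing $c_2$ large we make $\Gamma/x_1$ as large as we wish. By \eqref{Hpareto}, $H(\Gamma/6)\le C(\Gamma/x_1)^{1-\alpha}qx_1$. So, for large $c_2$ and small $q$, \eqref{U2} is at most $\bz qx_1/2$ for all $x\ge0$, and at most $-\bz qx_1$ for $x\le x_1$. Thus \eqref{U} holds if $\E(\zeta\wedge K)\ge3\bz/4$, and
\[
V(x,\lav)-x\le m/q-x_1/4+C .
\]
On the other hand, $w\to\infty$ uniformly in this range. Since $1-1/\alpha<1/\alpha$, we also have $(\log w)/m=O(q^{1/\alpha-1}\log(1/q))=o(x_1)$. Lemma \ref{classical} gives $v(x)-x\ge m/q-o(x_1)$ for $x\ge x_1$, and the second assertion follows. \eop

\begin{thebibliography}{99}
\bibitem{AA} H. Albrecher and S. Asmussen. Ruin probabilities and aggregate claims distributions for shot noise Cox processes. \emph{Scand. Actuar. J.} 2006(2), 86--110.
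\bibitem{AAM} H. Albrecher, P. Azcue and N. Muler. Optimal dividend strategies for a catastrophe insurer. arXiv:2311.05781, 2023.
\bibitem{AAM2} H. Albrecher, P. Azcue and N. Muler. Optimal dividends for a NatCat insurer in the presence of a climate tipping point. arXiv:2504.19151, 2025.
\bibitem{AT} H. Albrecher and S. Thonhauser. Optimality results for dividend problems in insurance. \emph{RACSAM} 103 (2009), 295--320.
\bibitem{Asm} S. Asmussen. \emph{Applied Probability and Queues}, 2nd ed. Springer, 2003.
\bibitem{AFRS} S. Asmussen, A. Frey, T. Rolski and V. Schmidt. Does Markov-modulation increase the risk? \emph{ASTIN Bull.} 25 (1995), 49--66.
\bibitem{ACL} P. Aubert, E. Chevalier and V. Ly Vath. Optimal dividend and capital injection under self-exciting claims. arXiv:2511.19701, 2025.
\bibitem{Ava} B. Avanzi. Strategies for dividend distribution: a review. \emph{N. Am. Actuar. J.} 13 (2009), 217--251.
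\bibitem{BM} D. F. Babbel and C. Merrill. Real and illusory value creation by insurance companies. \emph{J. Risk Insur.} 72 (2005), 1--22.
\bibitem{Bau} N. B\"auerle. Approximation of optimal reinsurance and dividend payout policies. \emph{Math. Finance} 14 (2004), 99--113.
\bibitem{CY} A. Cohen and V. R. Young. Optimal dividend problem: asymptotic analysis. \emph{SIAM J. Financial Math.} 12 (2021), 29--46.
\bibitem{DJ} A. Dassios and J. Jang. Pricing of catastrophe reinsurance and derivatives using the Cox process with shot noise intensity. \emph{Finance Stoch.} 7 (2003), 73--95.
\bibitem{deF} B. de Finetti. Su un'impostazione alternativa della teoria collettiva del rischio. \emph{Trans. XVth Int. Congress of Actuaries} 2 (1957), 433--443.
\bibitem{EGV} P. Embrechts, C. M. Goldie and N. Veraverbeke. Subexponentiality and infinite divisibility. \emph{Z. Wahrsch. Verw. Gebiete} 49 (1979), 335--347.
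\bibitem{Ger} H. U. Gerber. Entscheidungskriterien f\"ur den zusammengesetzten Poisson-Prozess. \emph{Mitt. Ver. Schweiz. Versicherungsmath.} 69 (1969), 185--228.
\bibitem{GS} H. U. Gerber and E. S. W. Shiu. Optimal dividends: analysis with Brownian motion. \emph{N. Am. Actuar. J.} 8 (2004), 1--20.
\bibitem{Miao} L. Miao. When are dividend barriers optimal? A distributional characterization in renewal risk models. arXiv:2611.00827, 2026.
\bibitem{RRS} A. M. Reppen, J.-C. Rochet and H. M. Soner. Optimal dividend policies with random profitability. \emph{Math. Finance} 30 (2020), 228--259.
\bibitem{Rol} T. Rolski. Queues with non-stationary input stream: Ross's conjecture. \emph{Adv. Appl. Probab.} 13 (1981), 603--618.
\bibitem{Roo} H. Rootz\'en. Maxima and exceedances of stationary Markov chains. \emph{Adv. Appl. Probab.} 20 (1988), 371--390.
\bibitem{Ross} S. M. Ross. Average delay in queues with non-stationary Poisson arrivals. \emph{J. Appl. Probab.} 15 (1978), 602--609.
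\bibitem{Sato} K. Sato. \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.
\end{thebibliography}

\end{document}
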